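# The tilted table and its worst-case error in ecological inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that a multinomial $I\times J$ table is observed only through its margins. The saddlepoint Monte Carlo method of Voldoire, Chopin, Rateau and Ryder estimates the likelihood after tilting the model until its expected margins equal the observed ones. The expected table of the tilted model is a by-product of that method. We ask how far it can be from the exact conditional expectation of the hidden table.

We show that the supremum of the error in a cell, over all sample sizes, cell probabilities and margins, is exactly $\gamma\{\min(I,J)-1\}$, where $\gamma=0.3044\ldots$ is defined through Bessel functions. Tilting also recovers the conditional covariances, and cumulants of every order, up to errors that do not depend on the sample size, the probabilities or the margins.

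In an election with three options in the second round, each cell of the tilted table is therefore within $0.61$ voter of the exact answer, in every polling station. We also deduce that the exact likelihood is log-concave up to a number of pseudo-voters that does not grow with the size of the station. With three rounds, the worst-case error is at least exponential in the number of candidates.

## 1. Introduction and setting

### 1.1. Motivation

In a two-round election, each polling station publishes its totals for both rounds. The table that says who moved from which candidate to which stays hidden. Ecological inference tries to recover it. Given a model, the natural estimate is the conditional expectation of the table, which is a sum over all tables with the published margins.

Voldoire et al. (2024) handle such sums by writing the likelihood as a product of two factors. The first comes from an exponential tilt and is deterministic. The second is the probability that the tilted model hits its own expected margins, and they estimate it by Monte Carlo. For them, tilting is a way to reduce variance. But it also produces a complete table with the correct margins, before any simulation is run. By how many voters can that table be wrong?

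Large-sample expansions give only a partial answer, because their constants depend on the parameter and on the margins. Stations differ widely in size, and several transition probabilities fitted by Voldoire et al. are practically zero. We therefore look for a bound valid for all parameters and all data.

### 1.2. Formalization of the problem

Let $X\sim\mathcal M(n,p)$ be an $I\times J$ table, with $I,J\ge2$, $p=\operatorname{softmax}(\theta)$ and $\theta\in\mathbb R^{I\times J}$. Let $Y=AX$ collect its row and column sums. We observe $y=(r,c)$, and remove empty rows and columns. Throughout,
$$d=\min(I,J)-1,\qquad \operatorname{osc}(u)=\max_i u_i-\min_i u_i .$$

The likelihood factorizes as
$$\mathbb P_\theta(Y=y)=e^{\Lambda(\theta)}\,e^{G(\theta)},\qquad \Lambda(\theta)=\min_\nu\big\{\log\mathbb E_\theta e^{\nu^\top Y}-\nu^\top y\big\}.$$
If $X_\rho$ denotes $X$ tilted by $\rho=A^\top\nu$ at a minimizer $\nu$, then $e^{G}=\mathbb P(AX_\rho=y)$. This is the Monte Carlo factor. We compare
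$$\mu=\mathbb E_\theta[X\mid Y=y]\qquad\text{and}\qquad m=\mathbb E[X_\rho].$$
We call $m$ the *tilted table*. It is the unique table of the form $p_{ij}e^{a_i+b_j}$ with margins $y$ (Sinkhorn, 1967), and so it is also the output of iterative proportional fitting (Deming and Stephan, 1940).

Since $\nabla\log\mathbb P_\theta(Y=y)=\mu-np$ and $\nabla\Lambda=m-np$, we have
$$\nabla G(\theta)=\mu-m. \tag{1}$$
Our question is thus also how much the Monte Carlo factor can contribute to the score.

### 1.3. Related works

For $2\times2$ tables, $m_{11}$ is the approximation of Cornfield (1956) to the noncentral hypergeometric mean. Harkness (1965) and Levin (1984) studied that mean and its approximation. With two columns and one voter per row, $\mu$ gives the inclusion probabilities of rejective sampling, which Hájek (1964) expanded as the variance of the total tends to infinity. In electoral work, $m$ is then called the logit shift. Rosenman and Olivella (2021) bound its error per voter by a multiple of the inverse of that variance.

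For larger tables, the results we know are asymptotic or need regularity conditions. Takayama et al. (2018) show that $\mu-m=o(n)$ for fixed $p$ and proportionally growing margins. The expansions of Goodman (2022) describe the score more finely, in fixed dimension and on compact sets. Katsevich (2025) bounds the saddlepoint error for densities in growing dimension. Duan et al. (2026) treat growing tables whose normalized log-weights converge uniformly. They prove a central limit theorem centred at $m$ and find the asymptotics of the normalizing constant. We know of no earlier bound on $\mu-m$ for general $I$ and $J$ that is uniform in $n$, $p$ and $y$, and no earlier identification of the best constant even for $2\times2$ tables.

Our proofs borrow the scheme of Gurvits (2008), who extracts the variables of a stable polynomial one at a time. His inequality bounds the value of $G$, whereas we need its derivatives. The additional step is to show that the error made at one stage is not amplified when the remaining variables are tilted again.

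Section 2 states the results and Section 3 applies them to elections. The proofs of the main results are in the appendices.

## 2. Accuracy of the tilted table

### 2.1. Conditional means

Let $\mathcal I_0$ and $\mathcal I_1$ be the modified Bessel functions of the first kind, and set
$$\beta(\lambda)=\lambda\left\{1-\frac{\mathcal I_1(2\lambda)}{\mathcal I_0(2\lambda)}\right\},\qquad \gamma=\sup_{\lambda>0}\beta(\lambda)=0.3044\ldots$$
The supremum is reached near $\lambda=0.85$.

**Theorem 1.** *For all $I,J\ge2$ and every cell $(i,j)$,*
$$\sup_{n,\,p,\,y}\ |\mu_{ij}-m_{ij}|=\gamma\,\{\min(I,J)-1\}.$$
*Moreover, for all $n,p,y$ and every column $j$,*
$$\tfrac12\sum_{i=1}^I|\mu_{ij}-m_{ij}|\le\gamma\,(J-1), \tag{2}$$
*and likewise for rows. In particular, $\frac12\sum_{ij}|\mu_{ij}-m_{ij}|\le\gamma\, d(d+1)$.*

The upper bounds are proved in Appendices A and B, and the lower bound in Appendix C. We make three comments.

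First, (2) does not involve $I$. Each voter may have a row of their own, so the bound covers individual covariates and the logit shift with any number of candidates.

Second, $y$ need not be typical under $p$. This separates tilting from the Gaussian approximation of $X$. For example, take $I=J=2$, $p$ uniform and $r_1=c_1=3n/4$. Then $\mu_{11}=m_{11}=9n/16$, while the Gaussian conditional mean is $n/2$.

Third, the worst case has a simple electoral description. Nearly all voters repeat their first-round choice. One option, say abstention, exchanges about $0.85$ expected voter in each direction with every other option.

### 2.2. Beyond the multinomial model

A polynomial is *stable* if it does not vanish when all its variables have positive imaginary part. Products of non-zero linear forms with non-negative coefficients are stable. The bound (2) is a case of the following statement, in which each observed count costs at most $\gamma$.

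**Proposition 2.** *Let $(W,Z)\in\mathbb N^\ell\times\mathbb N^q$ have a probability generating function that is a homogeneous stable polynomial. If $\mathbb EZ=z$ and $\mathbb P(Z=z)>0$, then*
$$\tfrac12\,\big\|\mathbb E[W\mid Z=z]-\mathbb EW\big\|_1\le\gamma q .$$

### 2.3. Covariances and higher cumulants

For $u\in\mathbb R^{I\times J}$, write $u\cdot X=\sum u_{ij}X_{ij}$, and let $\partial_u$ be the derivative in $\theta$ along $u$. The $k$-th conditional cumulant of $u\cdot X$ is $\partial_u^{k-1}(u\cdot\mu)$. Tilting suggests approximating it by $\partial_u^{k-1}(u\cdot m)$.

For $k=2$, this is a weighted least-squares residual. Indeed, $\partial_u m_{ij}$ has the form $m_{ij}(u_{ij}-a_i-b_j)$ and has zero margins, so
$$V(u):=\partial_u(u\cdot m)=\min_{a,b}\sum_{ij}m_{ij}(u_{ij}-a_i-b_j)^2 .$$
Let $\|u\|=\sum_j\operatorname{osc}(u_{\cdot j})$.

**Theorem 3.** *There is an absolute constant $C$ such that, for all $I,J,n,p,y$, all $u$ and all $k\ge1$,*
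$$\big|\operatorname{cum}_k(u\cdot X\mid Y=y)-\partial_u^{k-1}(u\cdot m)\big|=|\partial_u^kG(\theta)|\le (J-1)\,k!\,(C\|u\|)^k .$$
*The same holds with rows and columns exchanged.*

Appendix D gives the proof. By polarization, the conditional covariance of any two cells is within an absolute multiple of $d$ of the corresponding entry of $V$. The covariances themselves can be of order $n$.

## 3. Application to ecological inference

### 3.1. Carryover of votes

Consider $K$ stations with independent tables $X^k\sim\mathcal M(n^k,p^k)$. In Model 1 of Voldoire et al., $p^k=p$. In their Model 2, $p^k_{ij}=(r_i^k/n^k)\,p_{j|i}$. Their Model 3 lets $p_{j|i}$ depend on a covariate.

Let $R_i=\sum_kr_i^k$. The proportion of the voters of candidate $i$ who moved to $j$ is $\sum_kX_{ij}^k/R_i$. In all three models, Theorem 1 gives
$$\left|\,\mathbb E_\theta\Big[\frac1{R_i}\sum_kX^k_{ij}\ \Big|\ y^{1},\dots,y^K\Big]-\frac1{R_i}\sum_km^k_{ij}\right|\le\frac{\gamma dK}{R_i}.$$
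With $K=60\,000$, three second-round options and $R_i=6$ million, this is at most $0.61$ percentage point. The bound holds at every $\theta$, so it also holds after averaging over any posterior distribution.

This does not mean that the Monte Carlo factor can be dropped from the posterior of $\theta$. Its contribution to the score is bounded per station, and may add up over many stations.

### 3.2. Shape of the exact posterior

As a function of $p$, $\Lambda$ is a minimum of concave functions, hence concave. The exact log-likelihood need not be concave. Our results limit the defect.

**Corollary 4.** *There is an absolute constant $C_1$ such that, for all $n$ and $y$,*
$$p\mapsto\log\mathbb P_p(Y=y)+C_1d^2\sum_{ij}\log p_{ij}$$
*is concave on the open simplex. Consequently, in Models 1 and 2, Dirichlet priors with all parameters at least $1+C_1Kd^2$ give a log-concave posterior for $p$, respectively for $(p_{j|i})$, whatever the data and the station sizes.*

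*Proof.* Assume $J=d+1$. Along the line $p_{ij}(1+tu_{ij})$, the second derivative of the log-likelihood at $t=0$ is
$$\operatorname{Var}(u\cdot X\mid Y=y)-\sum_{ij}\mu_{ij}u_{ij}^2 .$$
We have $\|u\|^2\le2J\sum u_{ij}^2$. By Theorems 1 and 3, the second derivative is therefore at most
$$-\Big\{\sum_{ij}m_{ij}u_{ij}^2-V(u)\Big\}+(8C^2+1)\,d^2\sum_{ij}u_{ij}^2. \tag{3}$$
The term in braces is non-negative, and the second derivative of $\sum\log p_{ij}$ is $-\sum u_{ij}^2$. This proves the first claim. The second follows by summing over stations, since $p^k$ is linear in the parameter. ∎

The braces in (3) are computed from the tilted table alone, and they scale linearly when the margins are scaled. Summing (3) over stations thus gives a sufficient condition for concavity that involves no prior.

### 3.3. Three rounds

Voldoire et al. note that their framework extends to three rounds. Then $X$ is a three-way table, $Y$ lists the totals of each round, and $\mu$ and $m$ are defined as before. The linear bound of Theorem 1 does not extend.

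**Proposition 5.** *For three rounds with $2L$, $2L$ and $L$ options, where $L\ge2$,*
$$\sup_{n,\,p,\,y}\ \|\mu-m\|_\infty\ \ge\ \tfrac{3}{40}\,2^{L}.$$

The construction is in Appendix C.

## 4. Future work

Theorem 1 is exact, but we have not computed the constant of Theorem 3. Corollary 4 is therefore not yet a numerical test. It would be useful to find the best constant for variances, and to know whether the tables of Appendix C are again extremal. For three rounds we have only a lower bound, which uses probabilities very close to zero. The true order of growth in that case remains open.

## References

Baillon, J.-B., Cominetti, R. and Vaisman, J. (2016). A sharp uniform bound for the distribution of sums of Bernoulli trials. *Combin. Probab. Comput.* 25, 352–361.

Cornfield, J. (1956). A statistical problem arising from retrospective studies. *Proc. Third Berkeley Symp.* 4, 135–148.

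Darroch, J. N. (1964). On the distribution of the number of successes in independent trials. *Ann. Math. Statist.* 35, 1317–1321.

Deming, W. E. and Stephan, F. F. (1940). On a least squares adjustment of a sampled frequency table when the expected marginal totals are known. *Ann. Math. Statist.* 11, 427–444.

Duan, D., Lyu, H. and Powell, W. (2026). Poisson contingency tables, Gibbs permutations, and entropic optimal transport. arXiv:2610.14616.

Goodman, J. (2022). Asymptotic accuracy of the saddlepoint approximation for maximum likelihood estimation. *Ann. Statist.* 50, 2021–2046.

Gurvits, L. (2008). Van der Waerden/Schrijver–Valiant like conjectures and stable (aka hyperbolic) homogeneous polynomials: one theorem for all. *Electron. J. Combin.* 15, R66.

Hájek, J. (1964). Asymptotic theory of rejective sampling with varying probabilities from a finite population. *Ann. Math. Statist.* 35, 1491–1523.

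Harkness, W. L. (1965). Properties of the extended hypergeometric distribution. *Ann. Math. Statist.* 36, 938–945.

Hoeffding, W. (1956). On the distribution of the number of successes in independent trials. *Ann. Math. Statist.* 27, 713–721.

Katsevich, A. (2025). Saddlepoint approximation and central limit theorem for densities in high dimensions. arXiv:2510.21545.

Levin, B. (1984). Simple improvements on Cornfield's approximation to the mean of a noncentral hypergeometric random variable. *Biometrika* 71, 630–632.

Mantel, N. and Hankey, B. F. (1975). The odds ratios of a 2×2 contingency table. *Amer. Statist.* 29, 143–145.

Murota, K. (2003). *Discrete Convex Analysis*. SIAM.

Rosenman, E. T. R. and Olivella, S. (2021). Recalibration of predictive models as approximate probabilistic updates. arXiv:2112.06674.

Sinkhorn, R. (1967). Diagonal equivalence to matrices with prescribed row and column sums. *Amer. Math. Monthly* 74, 402–405.

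Takayama, N., Kuriki, S. and Takemura, A. (2018). A-hypergeometric distributions and Newton polytopes. *Adv. Appl. Math.* 99, 109–133.

Voldoire, T., Chopin, N., Rateau, G. and Ryder, R. J. (2024). Saddlepoint Monte Carlo and its application to exact ecological inference. arXiv:2410.18243.

Wagner, D. G. (2011). Multivariate stable polynomials: theory and applications. *Bull. Amer. Math. Soc.* 48, 53–84.

## Appendix A. One observed count

The identities $\mathcal I_0'=\mathcal I_1$ and $\mathcal I_1'(x)=\mathcal I_0(x)-\mathcal I_1(x)/x$ give
$$\beta'=1-4\beta+2\beta^2/\lambda. \tag{4}$$
Also $0<\beta(\lambda)<\lambda$. At a critical point, $\beta''=-2\beta^2/\lambda^2<0$, so the local maximum near $0.85$ is the only critical point.

**Lemma A.1.** *If $I=J=2$, then $|\mu_{11}-m_{11}|\le\gamma$.*

*Proof.* Fix the margins and let $\psi=m_{11}m_{22}/(m_{12}m_{21})$, which is the odds ratio of $p$. After exchanging the columns and transposing if needed, we may assume $\psi\ge1$ and $m_{12}\le m_{21}$. The difference $m_{21}-m_{12}$ depends only on the margins. Put
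$$b=m_{12},\qquad\delta=\mu_{11}-m_{11}=b-\mu_{12}\le b,\qquad v=\operatorname{Var}(X_{11}\mid Y=y).$$

The conditional law is proportional to $\psi^{x_{11}}/\prod x_{ij}!$. Shifting the summation index gives the classical identity $\mathbb E[X_{11}X_{22}\mid y]=\psi\,\mathbb E[X_{12}X_{21}\mid y]$ (Mantel and Hankey, 1975). Expanding both sides,
$$(\psi-1)(v+\delta^2)=\delta\,\{m_{11}+m_{22}+\psi(m_{12}+m_{21})\}.$$
Thus $\delta=0$ when $\psi=1$. When $\psi>1$, we get $\delta\ge0$ and $v\ge\delta(m_{12}+m_{21})-\delta^2$.

As $\psi$ decreases from $\infty$ to $1$, $b$ increases from $0$, and we use $b$ as the variable. Since $d\mu_{11}/d\log\psi=v$ and $d\log\psi/db=-\sum_{ij}1/m_{ij}$,
$$\frac{d\delta}{db}=1-v\sum_{ij}\frac1{m_{ij}}\le1-\{\delta(m_{12}+m_{21})-\delta^2\}\Big(\frac1{m_{12}}+\frac1{m_{21}}\Big)\le1-4\delta+\frac{2\delta^2}b .$$
Subtracting (4) at $\lambda=b$ yields
$$(\delta-\beta)'\le-\{4-2(\delta+\beta)/b\}\,(\delta-\beta).$$
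The braces are non-negative. So $\delta-\beta$ is non-increasing wherever it is positive, and it tends to $0$ as $b\to0$. Hence $\delta\le\beta(b)\le\gamma$. ∎

We use two classical facts about a sum $S$ of a given number of independent Bernoulli variables.

- For any function $F$, the maximum of $\mathbb EF(S)$ for given $\mathbb ES$ is attained when all success probabilities other than $0$ and $1$ are equal (Hoeffding, 1956, Corollary 2.1). Then $S$ is a constant plus a binomial variable.
- If $\mathbb ES$ is an integer, it is a mode of $S$ (Darroch, 1964).

**Lemma A.2.** *Let $B_1,\dots,B_N$ be independent Bernoulli variables whose means $p_j\in(0,1)$ sum to an integer $k$. Let $\pi_j=\mathbb P(B_j=1\mid\sum B_l=k)$. Then $|\sum_ju_j(\pi_j-p_j)|\le\gamma\operatorname{osc}(u)$ for all $u\in\mathbb R^N$.*

*Proof.* Since $\sum_j(\pi_j-p_j)=0$, it suffices to show that $\sum_{j\in E}(\pi_j-p_j)\le\gamma$ for every set $E$. Let $S$ and $S'$ be the sums of the $B_j$ over $E$ and over its complement. We must show that
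$$\mathbb E\big[(S-\mathbb ES-\gamma)\,\mathbf 1\{S+S'=k\}\big]\le0 .$$
Apply Hoeffding's result to $S$ with $S'$ fixed, and then to $S'$. This keeps both means, does not decrease the left side, and makes each variable a constant plus a binomial.

If either variable is constant, then $S=\mathbb ES$ on the event $S+S'=k$, and we are done. Otherwise the two binomials form the first column of a $2\times2$ table with fixed row sums. The event fixes the column sums at their expected values, so Lemma A.1 applies. ∎

A similar reduction to two binomials, with a Bessel function in the limit, gives the sharp bound on point probabilities of Baillon et al. (2016).

## Appendix B. Proof of Proposition 2 and of the upper bounds

Let $\mathcal S$ be the set of non-zero homogeneous stable polynomials with non-negative coefficients. Differentiating a stable polynomial, or setting one variable to $0$, gives a stable polynomial or zero (Wagner, 2011, Lemma 2.4). So if $g\in\mathcal S$ is expanded in powers of one variable, its non-zero coefficients are in $\mathcal S$.

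In any dimension, let $\mathbb T_\varepsilon$ be the convex set of complex vectors $v$ with $\operatorname{osc}(\operatorname{Im}v)<\varepsilon$. By homogeneity and stability, $g(e^v)\ne0$ on $\mathbb T_\pi$. Hence $\kappa_g(v)=\log g(e^v)$ is holomorphic there.

Write $\sigma(w)=1/(1+e^{-w})$. For a real function $\Psi(v,s)$ with last variable $s$, put
$$T_k\Psi(v)=\inf_{s\in\mathbb R}\{\Psi(v,s)-ks\}.$$
We call a function $h$ *$L$-Lipschitz* if $|h(v)-h(v')|\le L\operatorname{osc}(v-v')$ for all real $v,v'$.

In the next three lemmas, $g\in\mathcal S$ has lowest degree $k_-$ and highest degree $k_+=k_-+N$ in its last variable $x$. We write $g^{[k]}$ for the coefficient of $x^k$.

**Lemma B.1.** *For $v\in\mathbb T_\pi$,*
$$g(e^v,x)=g^{[k_+]}(e^v)\,x^{k_-}\prod_{j=1}^N(x+e^{a_j}),\qquad \min\operatorname{Im}v\le\operatorname{Im}a_j\le\max\operatorname{Im}v .$$
*For real $v$ and $u$, with the $a_j$ in increasing order, $\min u\le a_j(v+u)-a_j(v)\le\max u$.*

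*Proof.* The two extreme coefficients do not vanish, so there are $N$ non-zero roots. Let $\eta_-$ and $\eta_+$ be the smallest and largest entries of $\operatorname{Im}v$. We have $g(e^v,e^s)\ne0$ for $\eta_+-\pi<\operatorname{Im}s<\eta_-+\pi$. The non-zero roots therefore have arguments in $[\eta_-+\pi,\eta_++\pi]$, which is the first claim.

The roots at $v+\zeta u$ are continuous in $\zeta$, and holomorphic near every real $\zeta$ outside a discrete set. At such a point, apply the first claim at $\zeta+\mathrm i\eta$ and let $\eta\downarrow0$. This gives $da_j/d\zeta\in[\min u,\max u]$. Integrate over $[0,1]$. ∎

In particular,
$$\partial_s\kappa_g(v,s)=k_-+\sum_j\sigma\{s-a_j(v)\}. \tag{5}$$
At real points, this is non-increasing in each coordinate of $v$. It is unchanged when the same constant is added to $s$ and to all coordinates of $v$.

**Lemma B.2.** *If $g^{[k]}\ne0$, then $h=\kappa_{g^{[k]}}-T_k\kappa_g$ is $\gamma$-Lipschitz and bounded on real vectors.*

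*Proof.* If $k$ is $k_-$ or $k_+$, then $h=0$. Otherwise let $k'=k-k_-$. By Lemma B.1, $h(v)=H(a(v))$, where
$$H(a)=\log\Big([x^{k'}]\prod_j(x+e^{a_j})\Big)-\min_s\Big\{\sum_j\log(e^s+e^{a_j})-k's\Big\}.$$
At the minimizer, the numbers $p_j=\sigma(s-a_j)$ sum to $k'$. In the notation of Lemma A.2, $e^H=\mathbb P(\sum B_j=k')$ and $\partial_jH=p_j-\pi_j$. So $H$ is $\gamma$-Lipschitz, and by Lemma B.1 so is $h$. Darroch's result gives $1/(N+1)\le e^H\le1$. ∎

The next lemma shows that tilting does not amplify earlier errors. Inequality (6) in its proof is a form of translation submodularity (Murota, 2003).

**Lemma B.3.** *Let $\kappa=\kappa_g$ and $\tilde\kappa=\kappa-h$, where $h$ is $L$-Lipschitz. If $T_k\kappa$ and $T_k\tilde\kappa$ are finite, their difference is $L$-Lipschitz.*

*Proof.* Take real points $\xi=(v,s)$ and $\xi'=(v',s')$. Let $u$ be $\xi'-\xi$ with its last coordinate replaced by the nearest point $u_*$ of the interval $[\min(v'-v),\max(v'-v)]$. Then $\operatorname{osc}(u)=\operatorname{osc}(v'-v)$, and $\xi'-\xi=u+\lambda e$, where $e$ is the last basis vector. If $\lambda>0$ then $u_*=\max u$, and if $\lambda<0$ then $u_*=\min u$.

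By the two properties stated after (5), at every real point,
$$\lambda\,e^\top\nabla^2\kappa\,u=\lambda\sum_i(\partial_s\partial_{v_i}\kappa)\,(u_i-u_*)\ge0 .$$
Integrating over the parallelogram at $\xi$ spanned by $u$ and $\lambda e$ gives
$$\kappa(\xi+u)+\kappa(\xi'-u)\le\kappa(\xi)+\kappa(\xi'). \tag{6}$$
The point $\xi+u$ has first block $v'$, the point $\xi'-u$ has first block $v$, and their last coordinates sum to $s+s'$. Hence
$$\begin{aligned}T_k\kappa(v')+T_k\tilde\kappa(v)&\le\kappa(\xi+u)+\tilde\kappa(\xi'-u)-k(s+s')\\&\le\{\kappa(\xi)-ks\}+\{\tilde\kappa(\xi')-ks'\}+h(\xi')-h(\xi'-u).\end{aligned}$$
The last difference is at most $L\operatorname{osc}(v'-v)$. Take the infimum over $s$ and $s'$, then exchange $v$ and $v'$. ∎

**Proof of Proposition 2.** Let $g_q(w,x_1,\dots,x_q)$ be the generating function of $(W,Z)$. For $t=q,\dots,1$, let $g_{t-1}$ be the coefficient of $x_t^{z_t}$ in $g_t$. It is non-zero because $\mathbb P(Z=z)>0$. Put
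$$\kappa_t=\kappa_{g_t},\qquad\tilde\kappa_q=\kappa_q,\qquad\tilde\kappa_{t-1}=T_{z_t}\tilde\kappa_t .$$
By induction, $\tilde\kappa_t$ is convex and at least $\kappa_t$, so it is finite. We have
$$\kappa_{t-1}-\tilde\kappa_{t-1}=(\kappa_{t-1}-T_{z_t}\kappa_t)+(T_{z_t}\kappa_t-T_{z_t}\tilde\kappa_t). \tag{7}$$
Lemma B.2 applies to the first term and Lemma B.3 to the second. By downward induction, $\kappa_t-\tilde\kappa_t$ is $\gamma(q-t)$-Lipschitz. It is also bounded, since $T_k$ does not increase uniform distances.

Now $\nabla\kappa_0(0)=\mathbb E[W\mid Z=z]$. The convex function $\tilde\kappa_0(\tau)$ is at most $\kappa_q(\tau,0)$, with equality at $\tau=0$ because $\mathbb EZ=z$. It is therefore differentiable at $0$, with gradient $\mathbb EW$. Thus
$$\big|u^\top(\mathbb E[W\mid Z=z]-\mathbb EW)\big|\le\gamma q\operatorname{osc}(u)\quad\text{for all }u .$$
Taking for $u$ a vector of signs completes the proof. ∎

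**Upper bounds in Theorem 1.** Tilting does not change the law of $X$ given $Y=y$. Given its row sums, $X_\rho$ has independent multinomial rows with means $m_{i\cdot}$. Let $W$ be its last column, and let $Z$ list the totals of the other columns. The generating function of $(W,Z)$ is
$$\prod_i\Big\{\Big(m_{iJ}w_i+\sum_{j<J}m_{ij}x_j\Big)\Big/r_i\Big\}^{r_i}\in\mathcal S,$$
and $\mathbb EZ=(c_1,\dots,c_{J-1})$. Proposition 2 gives (2) for column $J$, and symmetry gives it for all columns and rows. The entries of $\mu-m$ sum to zero along each row and column, so each is at most $\gamma d$ in absolute value. ∎

## Appendix C. Extremal tables

Let $m$ be a non-negative table with positive integer margins $y$ and total $n$. Suppose that its support carries an integer table with the same margins. Mix $m$ with a small proportion of the independence table with margins $y$. The mixture $m'$ is positive, and it is the tilted table for $p=m'/n$.

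As the proportion tends to $0$, the conditional law of $X$ tends to the law proportional to $\prod_e m_e^{x_e}/x_e!$ on tables with margins $y$, where $0^0=1$. We may therefore use such tables $m$ to prove lower bounds, for two or three rounds.

**Lower bound in Theorem 1.** By symmetry, assume $I\ge J$ and $(i,j)=(1,1)$. Fix $\lambda>0$ and a large integer $N$. Set
$$m_{11}=N-(J-1)\lambda,\qquad m_{1l}=m_{l1}=\lambda,\qquad m_{ll}=N-\lambda\qquad(2\le l\le J).$$
Set $m_{i1}=1$ for $i>J$, and let all other entries be $0$.

The integer tables with these margins and this support have
$$x_{1l}=x_{l1}=z_l,\qquad x_{ll}=N-z_l,\qquad x_{11}=N-|z|,$$
where $z\in\mathbb N^{J-1}$ and $|z|=\sum_lz_l\le N$. With $(N)_k=N(N-1)\cdots(N-k+1)$, the probability of $z$ is proportional to
$$\prod_l\frac{\lambda^{2z_l}}{(z_l!)^2}\times\left\{\frac{(N)_{|z|}}{m_{11}^{|z|}}\prod_l\frac{(N)_{z_l}}{(N-\lambda)^{z_l}}\right\}.$$
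As $N\to\infty$, the braces tend to $1$, and for large $N$ they are at most $4^{|z|}$. By dominated convergence, the mean of each $z_l$ tends to $\lambda\,\mathcal I_1(2\lambda)/\mathcal I_0(2\lambda)$. Hence $\mu_{11}-m_{11}\to(J-1)\beta(\lambda)$. Take the supremum over $\lambda$. ∎

**Proof of Proposition 5.** Label the options of the first two rounds by $t^+$ and $t^-$, for $1\le t\le L$. Label those of the third round by the residues modulo $L$. For each $t$, we use four cells:

- two *diagonal* cells, $(t^+,t^+,t)$ and $(t^-,t^-,t)$;
- two *off-diagonal* cells, $(t^+,t^-,t-1)$ and $(t^-,t^+,0)$.

Fix an integer $N\ge2^L$ and define a table $x(s)$ as follows. For $t=1$, the diagonal cells hold $s$ and the off-diagonal cells hold $1-s$. For $t\ge2$, they hold $N+2^{t-1}s$ and $N-2^{t-1}s$ respectively.

A perturbation on this support preserves the margins of the first two rounds if and only if, for each $t$, it adds some $s_t$ to both diagonal cells and subtracts it from both off-diagonal cells. It then preserves the third-round total of option $t$, for $1\le t<L$, if and only if $s_{t+1}=2s_t$. The total of option $0$ is determined by the others. So the tables $x(s)$ all have the same margins, and the only non-negative integer tables with these margins and this support are $x(0)$ and $x(1)$.

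Take $m=x(1/4)$. In the odds of $x(1)$ against $x(0)$, the cells with $t=1$ contribute $(1/4)^2/(3/4)^2=1/9$. Every other cell contributes a factor that tends to $1$ as $N\to\infty$. The probability of $x(1)$ thus tends to $1/10$. The error in a cell with $t=L$ tends to $(1/4-1/10)\,2^{L-1}=\frac3{40}2^L$. ∎

## Appendix D. Proof of Theorem 3

We repeat the induction (7) for complex arguments, now bounding imaginary parts. This controls $G$ in one column at a time. A convexity argument then combines the columns.

### D.1. Complex Bernoulli sums

**Lemma D.1.** *There is an absolute $\varepsilon\in(0,1/4]$ with the following property. If $p_j=\sigma(w_j)$ with $|\operatorname{Im}w_j|<\varepsilon$, and $\sum_jp_j$ is an integer $k$, then*
$$P:=[x^k]\prod_j(1-p_j+p_jx)$$
*has positive real part.*

*Proof.* All implied constants are absolute. On the strip $|\operatorname{Im}w|\le\pi/2$ we have $|\sigma|\le1$ and $|\sigma''/\sigma'|=|\tanh(w/2)|\le1$. With $\omega_j=\operatorname{Re}w_j$ and $\varepsilon\le1/4$, it follows that
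$$|p_j-\sigma(\omega_j)|\le(e^\varepsilon-1)\,\sigma'(\omega_j)\le(1-e^{-2\varepsilon})\,\sigma'(\omega_j)\le|\sigma(\omega_j\pm2\varepsilon)-\sigma(\omega_j)| .$$
By the intermediate value theorem, there is a real $\xi$ with $|\xi|\le2\varepsilon$ such that the numbers $p_j^0=\sigma(\omega_j+\xi)$ sum to $k$. Put $v_j=p_j^0(1-p_j^0)$ and $v=\sum v_j$. Then $|p_j-p_j^0|=O(\varepsilon v_j)$.

Let $P^0$ be the coefficient $P$ computed with the $p_j^0$. By Darroch's result, it is the largest point probability of a distribution with variance $v$. Chebyshev's inequality then gives $P^0\ge0.15/\sqrt{1+v}$.

Let $\chi(p,\phi)=e^{-\mathrm ip\phi}(1-p+pe^{\mathrm i\phi})$. Since $\sum p_j=k$,
$$P=\frac1{2\pi}\int_{-\pi}^\pi\prod_j\chi(p_j,\phi)\,d\phi,$$
and likewise for $P^0$. For $|p|\le1$ and $|\phi|\le\pi$,
$$\partial_p\chi=e^{-\mathrm ip\phi}\{e^{\mathrm i\phi}-1-\mathrm i\phi(1-p+pe^{\mathrm i\phi})\}=O(\phi^2).$$
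Therefore $|\chi(p_j,\phi)-\chi(p_j^0,\phi)|=O(\varepsilon v_j\phi^2)$. Also,
$$|\chi(p_j^0,\phi)|=\{1-2v_j(1-\cos\phi)\}^{1/2}\le1-2v_j\phi^2/\pi^2 .$$
For $\varepsilon$ small enough, both $\chi(p_j,\phi)$ and $\chi(p_j^0,\phi)$ thus have modulus at most $e^{-v_j\phi^2/\pi^2}$. Replacing the factors one at a time, and using $v_j\le1/4$, we get
$$|P-P^0|=O(\varepsilon)\int_{-\pi}^\pi v\phi^2e^{-v\phi^2/\pi^2}\,d\phi=\frac{O(\varepsilon)}{\sqrt{1+v}} .$$
This is less than $P^0$ when $\varepsilon$ is small enough. ∎

### D.2. Complex tilts

Fix this $\varepsilon$. Call $\Psi$ *admissible* if it satisfies the following conditions:

- it is holomorphic on $\mathbb T_\varepsilon$, real at real points, and has bounded gradient;
- $\operatorname{Im}\partial_j\Psi(v)\ge0$ whenever $\operatorname{Im}v_j=\max\operatorname{Im}v$.

By conjugation, $\operatorname{Im}\partial_j\Psi(v)\le0$ whenever $\operatorname{Im}v_j=\min\operatorname{Im}v$. Convex combinations of admissible functions are admissible. For $g\in\mathcal S$, the function $\kappa_g$ is admissible, by (5) and Lemma B.1 applied to each variable in turn.

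**Lemma D.2.** *Let $k_-<k<k_+$. Let $\Psi$ be admissible, with $\partial_s\Psi(v,s)\to k_\pm$ as $s\to\pm\infty$ for every real $v$.*

*(a) For $v\in\mathbb T_\varepsilon$, there is a unique $s(v)$ such that $(v,s(v))\in\mathbb T_\varepsilon$ and $\partial_s\Psi(v,s(v))=k$. It satisfies $\min\operatorname{Im}v\le\operatorname{Im}s(v)\le\max\operatorname{Im}v$. The function $\Psi(v,s(v))-ks(v)$ is an admissible extension of $T_k\Psi$.*

*(b) If $\Psi_0$ and $\Psi_1$ both satisfy these assumptions, then*
$$\sup_{\mathbb T_\varepsilon}|\operatorname{Im}(T_k\Psi_1-T_k\Psi_0)|\le\sup_{\mathbb T_\varepsilon}|\operatorname{Im}(\Psi_1-\Psi_0)| .$$

*Proof.* (a) The functions $\partial_s\Psi(v,s+R)$ are uniformly bounded, and converge at real points as $R\to\pm\infty$. By Vitali's theorem, they converge to $k_\pm$ locally uniformly on $\mathbb T_\varepsilon$.

Fix $v$, let $\eta_\pm$ be the extreme entries of $\operatorname{Im}v$, and put $F(s)=\partial_s\Psi(v,s)-k$. This function is holomorphic and non-constant on the strip $\eta_+-\varepsilon<\operatorname{Im}s<\eta_-+\varepsilon$. By admissibility and the open mapping theorem, $\operatorname{Im}F>0$ for $\operatorname{Im}s>\eta_+$, and $\operatorname{Im}F<0$ for $\operatorname{Im}s<\eta_-$.

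Take any sufficiently long rectangle whose horizontal sides lie just below $\eta_-$ and just above $\eta_+$. On its right, top, left and bottom sides, $F$ lies in the open right, upper, left and lower half-planes respectively. By the argument principle, $F$ has exactly one zero. This zero is simple, and its imaginary part lies in $[\eta_-,\eta_+]$.

By the implicit function theorem, $s(v)$ is holomorphic. For real $v$, it is real and minimizes $\Psi(v,s)-ks$. The gradient of the extension is $\nabla_v\Psi(v,s(v))$. A coordinate with the largest imaginary part in $v$ also has the largest in $(v,s(v))$, so the extension is admissible.

(b) Apply (a) to $\Psi_\lambda=(1-\lambda)\Psi_0+\lambda\Psi_1$. The solution $s_\lambda(v)$ is smooth in $\lambda\in[0,1]$, and
$$\frac{d}{d\lambda}T_k\Psi_\lambda(v)=(\Psi_1-\Psi_0)(v,s_\lambda(v)).$$
Integrate the imaginary part over $\lambda$. ∎

### D.3. One column

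Run the construction in the proof of Proposition 2 with $q=J-1$, $z_t=c_t$ and
$$g_q(w,x)=\prod_i\Big(e^{\theta_{iJ}}w_i+\sum_{j<J}e^{\theta_{ij}}x_j\Big)^{r_i}.$$
The assumption $\mathbb EZ=z$ played no part in (7) or in the bounds derived from it.

Let $\theta^\tau$ be $\theta$ with $\tau\in\mathbb R^I$ added to its last column. In the definition of $\Lambda$, the minimum over the row tilts is given by the weighted inequality of arithmetic and geometric means. By homogeneity, the tilt of column $J$ can be set to $0$. Comparing with the multinomial probabilities gives
$$G(\theta^\tau)=\kappa_0(\tau)-\tilde\kappa_0(\tau)+\log\frac{n!\,\prod_ir_i^{r_i}}{n^n\prod_ir_i!}. \tag{8}$$

All cell weights are positive. So the extreme degrees of $g_t$ in $x_t$ are $k_-=0$ and $k_+=c_1+\dots+c_t+c_J$, and $c_t$ lies strictly between them. These degrees are the limiting slopes of $\kappa_t$ in its last variable. They are also those of $\tilde\kappa_t$, which is convex and within a bounded distance of $\kappa_t$. By Lemma D.2(a) and induction, every $\tilde\kappa_t$ has an admissible extension.

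Let $h=\kappa_{t-1}-T_{c_t}\kappa_t$ and $v\in\mathbb T_\varepsilon$. Take $s=s(v)$ from Lemma D.2 applied to $\kappa_t$, take the $a_j$ from Lemma B.1, and put $p_j=\sigma(s-a_j)$. Then $|\operatorname{Im}(s-a_j)|<\varepsilon$, and $\sum p_j=c_t$ by (5). Moreover,
$$e^{h(v)}=[x^{c_t}]\frac{g_t(e^v,e^sx)}{g_t(e^v,e^s)}=[x^{c_t}]\prod_j(1-p_j+p_jx).$$
By Lemma D.1, this has positive real part. Since $h$ is real at real points and $\mathbb T_\varepsilon$ is connected, $|\operatorname{Im}h|<\pi/2$.

Using this bound and Lemma D.2(b) in (7), we obtain
$$|\operatorname{Im}(\kappa_0-\tilde\kappa_0)|\le M:=\pi(J-1)/2\quad\text{on }\mathbb T_\varepsilon .$$
By (8) and symmetry, $G$ extends holomorphically to $\mathbb T_\varepsilon$ in any one column of $\theta$, the others being real, with $|\operatorname{Im}G|\le M$.

### D.4. All columns

This step is the flat tube argument of Malgrange and Zerner, which we include for completeness.

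Let $u^{(j)}$ agree with $u$ in column $j$ and vanish elsewhere. By (1), adding a constant to a column does not change $G$, so we discard the columns on which $u$ is constant. For the others, define
$$F(t)=G\Big(\theta+\sum_jt_j\,u^{(j)}/\operatorname{osc}(u_{\cdot j})\Big).$$
The functions $e^{\pm\mathrm iF}$ are bounded and continuous at real points. In each variable separately, they extend holomorphically to $|\operatorname{Im}t_j|<\varepsilon$, with modulus at most $e^M$.

Convolve either function with a Gaussian density. The result $E$ is entire, and is bounded on every set where $\operatorname{Im}t$ is bounded. Suppose that $\operatorname{Im}t$ has at most one non-zero coordinate, of modulus less than $\varepsilon$. Shifting the contour in that variable gives $|E(t)|\le e^M$. By the three lines theorem, $\log\sup_{x\text{ real}}|E(x+\mathrm i\eta)|$ is convex in $\eta$. Hence $|E|\le e^M$ on the convex set
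$$\Omega=\Big\{t:\sum_j|\operatorname{Im}t_j|<\varepsilon\Big\}.$$

Let the variance of the Gaussian tend to $0$. By Vitali's theorem, $e^{\mathrm iF}$ and $e^{-\mathrm iF}$ extend holomorphically to $\Omega$, with modulus at most $e^M$. Their product is $1$. So $F$ itself extends to $\Omega$, with $|\operatorname{Im}F|\le M$.

It follows that $\zeta\mapsto G(\theta+\zeta u)$ is holomorphic on the disc of radius $R=\varepsilon/\|u\|$, with imaginary part at most $M$ in modulus. For $k\ge1$ and $R'<R$, its $k$-th Taylor coefficient equals
$$\frac{\mathrm i}{\pi R'^k}\int_0^{2\pi}\operatorname{Im}G(\theta+R'e^{\mathrm i\phi}u)\,e^{-\mathrm ik\phi}\,d\phi .$$
Letting $R'\uparrow R$ gives
$$|\partial_u^kG(\theta)|\le\pi(J-1)\,k!\,(\|u\|/\varepsilon)^k .$$
Together with (1), this proves Theorem 3 with $C=\pi/\varepsilon$. ∎
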